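# A short proof of the consistency rates of functional local linear relative-error regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chahad, Ait-Hennani and Laksaci obtained pointwise and uniform almost complete convergence rates for the local linear relative-error estimator with a functional covariate. We derive these rates, and their versions for responses missing at random, from one identity between $2\times2$ matrices and one exponential bound. The proof is self-contained. The original argument relies on some properties that its printed hypotheses do not imply. We state the conditions needed and show by counterexamples that they cannot be omitted.

**Keywords:** Functional data; Local linear estimate; Relative error; Almost complete convergence; Missing at random.

**Subject classifications:** 62G08, 62G20, 62R10.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ lies in a semi-metric space $(\mathcal F,d)$ and $Y>0$. The predictor of $Y$ with the least mean squared relative error is
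$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_\gamma(x)=\mathbb E[Y^{-\gamma}\mid X=x].$$

Jones et al. (2008) estimated $R$ for a finite-dimensional covariate, and Demongeot et al. (2016) studied the functional local constant estimate. Chahad et al. (2017) combined this loss with the local linear fit of Barrientos-Marin et al. (2010). Their pointwise and uniform rates are Theorems 9 and 10 of the thesis of Chahad (2019), cited below as [C]. Theorems 11 and 12 of [C] treat missing responses. For related results, see Leulmi and Messaci (2019) on generalized regression and Matsuoka and Torrent (2026) on dependent data.

The proof in [C] writes the estimate as a ratio of double sums. It expands these into products of five empirical means, estimates their covariances and the biases of the products, and imports a lower bound for the expected denominator. Uniformity requires a further splitting into six terms, and the analysis is then repeated for missing data.

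Here we keep the two matrices of the normal equations intact. They are close to $g_1(x)\Gamma$ and $g_2(x)\Gamma$ for the *same* matrix $\Gamma$, which cancels. No products of empirical means or covariances have to be estimated. Uniformity costs one envelope function per cell of a covering, and missing responses only change $\Gamma$.

The tools are classical. Eigenvalue bounds for the local design matrix are standard in finite dimension (Tsybakov (2009), Section 1.6), and Ferraty and Nagy (2019) use the matrix form for another functional estimator. The covering is that of Ferraty et al. (2010), and the envelope step is the usual bracketing argument (van der Vaart and Wellner (1996), Section 2.4).

Section 2 gives the basic identity. Sections 3, 4 and 5 treat pointwise convergence, uniform convergence and missing data. The Appendix contains the proofs of the three lemmas, followed by the counterexamples, on which no theorem depends.

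## 2 The model and its estimate

Write $\delta_x(u)$ and $\beta_x(u)$ for the two known functions that locate $u$ relative to $x$, with $|\delta_x(u)|=d(x,u)$. Let $K$ be a kernel and $h=h_n$ a bandwidth. Put $K_i=K(\delta_x(X_i)/h)$ and $\beta_i=\beta_x(X_i)$. The estimate $\widehat R(x)$ is the first component of the minimizer $(\widehat a,\widehat b)$ of
$$\sum_{i=1}^n D_i\,\frac{(Y_i-a-b\beta_i)^2}{Y_i^2}\,K_i. \tag{2.1}$$
Here $D_i$ indicates that $Y_i$ is observed, and we set $\pi(u)=\mathbb P(D=1\mid X=u)$. Until Section 5, $D_i\equiv1$ and $\pi\equiv1$.

Let $B(x,r)$ be the closed ball and $\phi_x(r)=\mathbb P(X\in B(x,r))$. For a normalizing constant $p_n>0$ and $\gamma=1,2$, define
$$W_x(u)=K\Big(\frac{\delta_x(u)}h\Big)\begin{pmatrix}1&\beta_x(u)/h\\ \beta_x(u)/h&\beta_x(u)^2/h^2\end{pmatrix},$$
$$M_\gamma(x)=\frac1{np_n}\sum_{i=1}^nD_iY_i^{-\gamma}W_x(X_i),\qquad \Gamma(x)=\frac1{p_n}\mathbb E[\pi(X)W_x(X)].$$

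With $e=(1,0)^\top$, the normal equations of (2.1) are $M_2(\widehat a,h\widehat b)^\top=M_1e$. Thus $\widehat R=e^\top M_2^{-1}M_1e$, which by Cramer's rule is the double-sum formula of [C]. As there, $\widehat R=0$ if $M_2$ is singular.

Set $\Delta_\gamma(x)=M_\gamma(x)-g_\gamma(x)\Gamma(x)$. Since $g_1=Rg_2$, we have $M_1-RM_2=\Delta_1-R\Delta_2$. Hence, whenever $M_2(x)$ is invertible,
$$\widehat R(x)-R(x)=e^\top M_2(x)^{-1}\big(\Delta_1(x)-R(x)\Delta_2(x)\big)e. \tag{2.2}$$

## 3 Pointwise almost complete convergence

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always taken large. We use the operator norm and the order $\succeq$ on symmetric matrices. The notation $Z_n=O(a_n)+O_{a.co.}(b_n)$ means that $\sum_n\mathbb P(|Z_n|>C(a_n+b_n))<\infty$ for some $C$.

Fix $x\in\mathcal F$ and a neighborhood $N_x$ of $x$. The hypotheses are numbered as in [C].

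**(H1)** $\phi_x(r)>0$ for all $r>0$.

**(H2)** $|g_\gamma(u)-g_\gamma(u')|\le Cd(u,u')^{k_\gamma}$ on $N_x$, with $k_\gamma>0$.

**(H3)** $c\,d(x,u)\le|\beta_x(u)|\le C\,d(x,u)$ for all $u$.

**(H4)** $K$ is continuous on $[-1,1]$ and zero outside. Either it is positive on $[-1,1]$ (type I), or it is positive on $(-1,1)$ with $K(\pm1)=0$ (type II).

**(H5)** With $U=\delta_x(X)/h$,
$$\mathbb E[U^2K(U)]\ge c_0\phi_x(h)\ \text{ for some }c_0>0,\qquad h\,\mathbb E[\beta_x(X)\mathbf 1_{|U|\le1}]=o\big(\mathbb E[\beta_x(X)^2\mathbf 1_{|U|\le1}]\big).$$

**(H6)** $h\to0$ and $\log n/(n\phi_x(h))\to0$.

**(H7)** $g_2(x)>0$, and $\mathbb E[Y^{-2m}\mid X=u]\le m!\,C^m$ for all $m\ge1$ and $u\in N_x$.

In [C], the first half of (H5) is a lower bound on the integral
$$\int_{-1}^1\mathbb P(z\le U\le1)\,(z^2K(z))'\,dz=\mathbb E[U^2K(U)]-K(-1)\phi_x(h), \tag{3.1}$$
printed there with reversed endpoints in the probability and a minus sign. The equality is Fubini's theorem, so that bound implies ours. In (H7), [C] has a single constant in place of $m!\,C^m$. Its moment bound is printed at $X=x$ and used throughout $B(x,h)$.

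The two kernel types follow Ferraty and Vieu (2006). A kernel that is positive on its whole support $[-1,1]$ needs nothing further. For type II we need the following reading of (H5); Remark 1 gives an alternative.

**(T1)** If $K$ is of type II, (H5) holds as $h\to0$ through all real values, rather than only along $(h_n)$.

**Theorem 1.** *Under (H1)–(H7) and (T1), with $b_1=\min(k_1,k_2)$,*
$$|\widehat R(x)-R(x)|=O(h^{b_1})+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_x(h)}}\right).$$

Take $p_n=\phi_x(h)$, $L_n=\log n$ and $\lambda_n=\sqrt{L_n/(np_n)}$, so that $\lambda_n\to0$. Two lemmas are needed, both under the hypotheses of the theorem.

**Lemma 1.** $\Gamma(x)\succeq cI$.

**Lemma 2.** $\|\Delta_\gamma(x)\|=O(h^{k_\gamma})+O_{a.co.}(\lambda_n)$ *for* $\gamma=1,2$.

**Proof of Theorem 1.** By Lemma 2, outside events of summable probability,
$$\|\Delta_1\|+\|\Delta_2\|\le C(h^{b_1}+\lambda_n)\to0.$$
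Lemma 1 then gives $M_2=g_2(x)\Gamma+\Delta_2\succeq cI$. By (2.2), $|\widehat R(x)-R(x)|\le C(1+R(x))(h^{b_1}+\lambda_n)$. ∎

**Remark 1.** For complete data,
$$h^2p_n^2\det\Gamma=\mathbb E[\beta_1(\beta_1-\beta_2)K_1K_2].$$
As $\Gamma\succeq0$ has bounded trace, Lemma 1 is equivalent to the denominator bound "$A_1=O(1)$" that [C] takes from Barrientos-Marin et al. (2010). Condition (T1) and the strict positivity of $K$ serve only to prove Lemma 1. If that bound is granted instead, the proof applies to every bounded nonnegative kernel supported in $[-1,1]$.

## 4 Uniform almost complete convergence

Let $S\subset\mathcal F$, and let $S^\eta$ be its $\eta$-neighborhood for some $\eta>0$. We keep the condition $h\to0$ and assume the following.

**(U1)** For some differentiable $\phi$, all $x\in S$ and all small $r>0$, we have $0<c\phi(r)\le\phi_x(r)\le C\phi(r)$ and $\phi'(r)\le C$.

**(U2)** (H2) holds on $S^\eta$.

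**(U3)** (H3) holds uniformly on $S$, and $|\beta_x(u)-\beta_z(u)|\le Cd(x,z)$ for $x,z\in S$ and all $u$.

**(U4)** $K$ satisfies (H4) and is Lipschitz on $[-1,1]$.

**(U5)** (H5) holds uniformly on $S$.

**(U6)** $S$ is covered by $d_n$ balls of radius $r_n=O(\log n/n)$, and $\log n\le\log d_n=o(n\phi(h))$.

**(U7)** $\inf_Sg_2>0$, and the moment bound in (H7) holds on $S^\eta$.

Condition (U6) is weaker than its counterpart in [C], which requires $(\log n)^2<\log d_n<n\phi(h)/\log n$ and a summability condition.

Assign each point of $S$ to a nearest center of the covering. This gives at most $d_n$ nonempty cells $S_k$, each of diameter at most $2r_n$. Let $A_k$ be the set of points that belong to some, but not all, of the balls $B(x,h)$ with $x\in S_k$. The proof in [C] uses two more properties without listing them.

**(T2)** $K$ is even, or $|\delta_x(u)-\delta_z(u)|\le Cd(x,z)$ for $x,z\in S$ and all $u$.

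**(T3)** If $K$ is of type I, then $\max_k\mathbb P(X\in A_k)=O(\log n/n)$.

Condition (T2) is automatic when $\delta=d$. It justifies the step of [C] in which the kernel weights are taken to be Lipschitz in $x$. Condition (T3) holds if the functions $\phi_x$ are uniformly Lipschitz near $0$. It is contained in the estimates that [C] asserts for its terms $F_{11}$ and $F_{14}$. Probabilities of nonmeasurable sets are understood as outer probabilities.

**Theorem 2.** *Under (U1)–(U7) and (T1)–(T3), with (T1) uniform on $S$,*
$$\sup_{x\in S}|\widehat R(x)-R(x)|=O(h^{b_1})+O_{a.co.}\left(\sqrt{\frac{\log d_n}{n\phi(h)}}\right).$$

Now take $p_n=\phi(h)$ and $L_n=\log d_n$, again with $\lambda_n=\sqrt{L_n/(np_n)}\to0$.

**Lemma 3.** *Under the hypotheses of Theorem 2, $\Gamma(x)\succeq cI$ for all $x\in S$, and*
$$\sup_{x\in S}\|\Delta_\gamma(x)\|=O(h^{k_\gamma})+O_{a.co.}(\lambda_n),\qquad\gamma=1,2.$$

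**Proof of Theorem 2.** Since $g_1\le1+g_2$, both $1/g_2$ and $R$ are bounded on $S$. The proof of Theorem 1 therefore applies to all $x\in S$ at once, with Lemma 3 in place of Lemmas 1 and 2. ∎

Taken literally, without such conditions, the statements in [C] can fail.

**Proposition 1.** *Theorem 1 is false without (T1). Theorem 2 is false without any one of (T1), (T2), (T3). This remains so when the other hypotheses are taken in the stronger forms of [C].*

## 5 The missing data case

Suppose that the triples $(X_i,Y_i,D_i)$ are independent and identically distributed, and that $D$ and $Y$ are conditionally independent given $X$.

**Theorem 3.** *Theorem 1 remains valid if $\pi\ge c$ near $x$. Theorem 2 remains valid if $\pi\ge c$ on $S^\eta$ for some $\eta>0$.*

The first condition follows from the continuity and positivity of $\pi$ assumed in [C]. The second is the lower bound in (U8) of [C], read on $S^\eta$ like the moment bound. For compact $S$, it too follows from continuity and positivity at the points of $S$.

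**Proof.** Identity (2.2) and the proofs of the lemmas below are written for general $D$ and $\pi$. They use only $0\le D\le1$, $\pi\ge c$ and $\mathbb E[DY^{-\gamma}\mid X]=\pi(X)g_\gamma(X)$. ∎

## 6 Appendix

### 6.1 Proofs of the lemmas

**Proof of Lemma 1.** For type I, put $\rho=1$. For type II, choose $\rho\in(0,1)$ such that $K(t)\le c_0/2$ for $|t|>\rho$. Then (H5) gives
$$c_0\phi_x(h)\le\|K\|_\infty\phi_x(\rho h)+\tfrac12c_0\phi_x(h).$$
In both cases, $\phi_x(\rho h)\ge cp_n$ and $K\ge c$ on $[-\rho,\rho]$.

Let $\mu_l=\mathbb E[(\beta_x(X)/h)^l\mid X\in B(x,\rho h)]$. By (H3), and (H5) at radius $\rho h$, we have $c\le\mu_2\le C$ and $\mu_1\to0$. Since $W_x\succeq0$, we may discard the contribution from outside $B(x,\rho h)$:
$$\Gamma(x)\succeq c\begin{pmatrix}1&\mu_1\\ \mu_1&\mu_2\end{pmatrix}\succeq cI.\qquad∎$$

**Proof of Lemma 2.** We have $\|W_x\|\le C\mathbf 1_{B(x,h)}$, so (H2) gives
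$$\|\mathbb EM_\gamma(x)-g_\gamma(x)\Gamma(x)\|=\frac1{p_n}\big\|\mathbb E[(g_\gamma(X)-g_\gamma(x))\pi(X)W_x(X)]\big\|\le Ch^{k_\gamma}. \tag{6.1}$$

For the random part, let $w$ be a real function with $|w|\le C\mathbf 1_B$, where $\mathbb P(X\in B)\le Cp_n$ and the moment bound of (H7) holds on $B$. Put
$$Z_i=D_iY_i^{-\gamma}w(X_i),\qquad T(w)=\frac1{np_n}\sum_{i=1}^nZ_i.$$
We use Bernstein's argument. As $Y^{-\gamma m}\le1+Y^{-2m}$, conditioning on $X$ gives $\mathbb E|Z_1|^m\le m!\,a^mp_n$ for a constant $a$. For $|s|\le1/(2a)$, it follows that
$$\mathbb E\exp(sZ_1)\le1+s\,\mathbb EZ_1+p_n\sum_{m\ge2}|as|^m\le\exp(s\,\mathbb EZ_1+2a^2s^2p_n).$$
Markov's inequality with $s=\pm\lambda_n/a$ yields
$$\mathbb P\big(|T(w)-\mathbb ET(w)|>5a\lambda_n\big)\le2\exp(-3np_n\lambda_n^2)=2\exp(-3L_n). \tag{6.2}$$
Apply this to the three distinct entries of $W_x$. The bound $2n^{-3}$ is summable, and (6.1) completes the proof. ∎

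**Proof of Lemma 3.** The constants in Lemma 1, (6.1) and (6.2) depend only on those in the hypotheses, so they are now uniform on $S$. It remains to bound $\sup_S\|M_\gamma-\mathbb EM_\gamma\|$.

By (H5), $\phi_x(h)\le C\,\mathbb P(0<d(x,X)\le h)\to0$. Thus (U1) gives $\phi(0+)=0$ and $p_n\le Ch$. By (U6), $r_n\le C\log n/n\le C\lambda_np_n$. Hence, for $z\in S$,
$$r_n/h\le C\lambda_n,\qquad \phi_z(h+2r_n)\le C(\phi(h)+r_n)\le Cp_n. \tag{6.3}$$

Choose $z_k\in S_k$ and put $B_k=B(z_k,h+2r_n)$. This ball contains $B(x,h)$ for every $x\in S_k$. We claim that, for all $x\in S_k$,
$$\|W_x-W_{z_k}\|\le w_k:=C(\lambda_n\mathbf 1_{B_k}+\mathbf 1_{A_k}), \tag{6.4}$$
where $\mathbf 1_{A_k}$ is omitted for type II. If necessary, replace $A_k$ by a measurable cover inside $B_k$. To check (6.4) at a point $u$, consider the balls $B(x,h)$ and $B(z_k,h)$.

- If $u$ is in neither, both matrices vanish.
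- If $u$ is in both, the difference is at most $Cr_n/h$, by (U3), (U4) and (T2).
- If $u$ is in exactly one, then $u\in A_k$ and the difference is at most $C$. The distance from $u$ to the center of that ball lies in $[h-2r_n,h]$, so for type II the bound improves to $Cr_n/h$.

By (6.3), (T3) and (U7), $\mathbb ET(w_k)\le C\lambda_n$. Since the weights $D_iY_i^{-\gamma}$ are nonnegative, (6.4) gives
$$\sup_{x\in S_k}\|M_\gamma(x)-\mathbb EM_\gamma(x)\|\le\|M_\gamma(z_k)-\mathbb EM_\gamma(z_k)\|+|T(w_k)-\mathbb ET(w_k)|+2\,\mathbb ET(w_k).$$
Apply (6.2), with $B=B_k$, to $w_k$ and to the three entries of $W_{z_k}$. The right side is then at most $C\lambda_n$ for every $k$, except with probability at most $8d_n\cdot d_n^{-3}\le8n^{-2}$. ∎

### 6.2 Proof of Proposition 1

In these examples, $Y\ge1$ is bounded and independent of $X$, so the conditions on the response hold. Also $n\phi(h)\ge c\sqrt n$, and $O(n)$ balls of radius $\log n/n$ cover $S$. By repeating balls we arrange $\log d_n\sim2(\log n)^2$, which meets the covering condition of [C].

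**Condition (T1).** Take $\mathcal F=\mathbb R$, $S=\{0\}$, $Y\equiv1$ and $K(t)=\frac34(1-t^2)_+$. Put $\delta_0(u)=u$, and $\beta_0(u)=2^{-k}\operatorname{sign}u$ for $2^{-k-1}<|u|\le2^{-k}$.

Let $q_k$, $k\ge1$, be proportional to $2^{-4^k}$ with sum $1/2$. For each $k$, give $X$ an atom of mass $q_k$ at $-2^{-k}$ and a symmetric triangular density of mass $q_k$ on $2^{-k}[0.6,0.8]$. Set $n_k=\lceil q_k^{-2}\rceil$, and $h_n=2^{-k}$ for $n_k\le n<n_{k+1}$.

Then $\phi_0(h)\asymp q_k$, the quantity (3.1) is at least $cq_k$, and $\mathbb E[\beta_0(X)\mathbf 1_{|X|\le h}]=0$. Condition (U1) holds with $\phi(r)=\mathbb P(0<X\le r)$. So every hypothesis other than (T1) is satisfied.

At $n=n_k$, the probability that some $|X_i|\le h/2$ is $O(q_{k+1}/q_k^2)\to0$. Outside this event, every observation with $K_i>0$ has $\beta_i=h$. Then $M_2$ is singular and $\widehat R(0)=0$, whereas $R(0)=1$.

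**Conditions (T2) and (T3).** Let $X$ be uniform on $\mathcal F=S=\{0,1\}^{\mathbb N}$ and $Y$ uniform on $\{1,2\}$. Then $g_1=3/4$, $g_2=5/8$ and $R=6/5$. Let $K$ be smooth and positive on $[-1,1]$, with $K=1$ on $[-1/2,1]$ and $K(-1)=1/20$.

Put $m_k=4^{k+2}$. If $x$ and $u$ first differ at position $k\ge1$, define
$$\sigma=\sum_{j=k+2}^{m_k}x_ju_j \bmod 2,\qquad \beta_x(u)=(-1)^{x_{k+1}+u_{k+1}}2^{-k},$$
and consider two choices:
$$\text{(a)}\ \ \delta_x(u)=2^{-k}+\sigma2^{-m_k},\qquad\qquad\text{(b)}\ \ \delta_x(u)=(-1)^\sigma2^{-k}.$$

In (b), $d=|\delta|$ is an ultrametric. In (a) it is a metric. Indeed, among three distinct points, two, say $x$ and $z$, first differ at some $j$, and the third, $u$, first differs from both at some $k<j$. Then
$$|d(x,u)-d(z,u)|\le2^{-m_k}\mathbf 1_{j\le m_k}\le d(x,z)\le2^{-k}.$$

Take $h_n=2^{-k}$ for $4^k\le n<4^{k+1}$. The hypotheses are checked as follows.

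- (U1) holds with $\phi(r)=r$.
- If $x$ and $z$ first differ at $j$, then $\beta_x(u)$ and $\beta_z(u)$ are either equal or both at most $2^{1-j}$ in modulus. This gives (U3).
- Flipping the digit of $u$ after its first disagreement with $x$ preserves $\delta_x$ and reverses $\beta_x$. So $\beta_x$ has integral zero on every ball around $x$.
- The points first differing from $x$ at $k+1$ contribute at least $h/8\ge\phi_x(h)/16$ to $\mathbb E[U^2K(U)]$. So (3.1) is at least $\phi_x(h)/80$, and (U5) holds.
- Choice (a) satisfies (T2), since $\delta=d$. Choice (b) satisfies (T3), since the balls $B(x,h)$ with $x$ in one cell coincide.

With probability at least $1-2^{-n}$, the $n$ blocks $(X_{i,j})_{k+2\le j\le m_k}$ are linearly independent modulo 2. We can then choose $x$, beginning with $k+1$ zeros, such that
$$\sum_{j=k+2}^{m_k}x_jX_{i,j}\equiv Y_i-1\pmod 2\quad\text{for all }i.$$

Two groups of observations contribute at this $x$, each corresponding to a cylinder of probability $h$. Those beginning with $k$ zeros have $K_i=1$. Those beginning with $k-1$ zeros and a one have $K_i=1$ if $Y_i=1$, and $K_i=\kappa$ if $Y_i=2$. Here $\kappa=0$ in (a) and $\kappa=1/20$ in (b). Since $nh\to\infty$, Chebyshev's inequality gives, in probability,
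$$(M_1)_{11}\to\frac{10+2\kappa}8,\qquad (M_2)_{11}\to\frac{9+\kappa}8,\qquad (M_2)_{22}\ge\frac12-o(1).$$

The off-diagonal entries tend to zero in probability. In the second group, $\beta_i/h=(-1)^{X_{i,k+1}}$ is a fair sign independent of $Y_i$. In the first group, for any fixed $J$, the function $\beta_x/h$ is within $C2^{-J}$ of one of $2^J$ nonrandom, bounded, centered functions. These are obtained by setting the digits of $x$ after position $k+J$ to zero. Apply Chebyshev's inequality to each of them, and then let $J\to\infty$.

Hence $\widehat R(x)\to(10+2\kappa)/(9+\kappa)\ne6/5$ in probability at this data-dependent point, and uniform consistency fails. Choice (a) shows that (T3) cannot be omitted, and choice (b) shows the same for (T2). ∎
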